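# A short proof of the separation between proper and improper private learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Beimel, Brenner, Kasiviswanathan, and Nissim (Mach. Learn. 94:401–437, 2014) proved that a proper private learner for point functions over $\{0,1\}^d$ needs $\Omega((d+\log(1/\beta))/(\epsilon\alpha))$ samples, while an efficient improper private learner needs only a number of samples independent of $d$. We give a short, self-contained proof of both halves of this theorem.

The original improper learner and its later simplifications produce candidate hypotheses, measure their empirical errors, and select one with the exponential mechanism. We show that all of these steps can be dropped. Each block of the sample publishes one noisy parity bit, and the hypothesis is a vote among these bits. This learner uses no cryptographic assumption and matches the sample complexity $O(\log(1/(\alpha\beta))/(\epsilon\alpha))$ of Beimel, Nissim, and Stemmer. The lower bound follows from one coupling and Jensen's inequality.

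**Keywords** Differential privacy · PAC learning · Sample complexity · Point functions

## 1 Introduction

Suppose that a hospital wants to publish a classifier trained on patient records, and that no single record may noticeably influence what is published. Kasiviswanathan et al. (2011) modeled this task as *private learning*, in which a PAC learner (Valiant 1984) must also satisfy differential privacy (Dwork et al. 2006). How many records does the hospital need?

Beimel et al. (2014) found that the answer depends on the form the classifier is allowed to take. Their example is the class $\mathtt{POINT}_d$ of functions on $\{0,1\}^d$ that equal 1 at exactly one point. Write $\alpha$, $\beta$, and $\epsilon$ for the accuracy, confidence, and privacy parameters. Their main separation (Theorem 4.9 in their paper) has two parts:

- A *proper* private learner, which must output a point function, needs $\Omega((d+\log(1/\beta))/(\epsilon\alpha))$ samples.
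- An *improper* private learner, which may output other functions, can run in polynomial time and use $O_{\alpha,\beta,\epsilon}(1)$ samples.

### 1.1 Our contributions

We prove this theorem directly from the definitions. The only results we quote are the inequalities of Markov, Jensen, and Hoeffding.

#### 1.1.1 The improper learner

The main simplification is in the upper bound. A random parity of the target point agrees with the same parity of a query point if the two points are equal, and is uncorrelated with it otherwise. A constant amount of noise leaves a constant gap between these two cases. We therefore let each block of $O(1/(\epsilon\alpha))$ examples publish one noisy parity, and classify a query point by counting how many of the published parities it agrees with.

Privacy is then a statement about one bit: each value has probability at least $1/4$, and one example moves that probability by at most $\epsilon/4$. Accuracy is proved separately at each query point, so empirical errors never appear. The same vote controls both $\alpha$ and $\beta$, and the hypothesis is short without any compression. Table 1 compares this with the earlier proofs.

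**Table 1** Ingredients of proofs of the upper bound

| | Beimel et al. (2014) | Beimel et al. (2013); Feldman and Xiao (2015) | This paper |
|---|---|---|---|
| Candidate hypotheses | Noisy truth tables, compressed by pseudorandom functions | A random class shown to contain a good hypothesis | None |
| Selection | Exponential mechanism | Exponential mechanism | None |
| Privacy | Two rounds of subsampling, and privacy of the selection | Privacy of the selection | One inequality about one bit |
| Accuracy | A constant-confidence learner, utility of the selection, Chernoff and union bounds | Utility of the selection, two Chernoff bounds, a union bound over candidates | Hoeffding's bound at one point, then Markov's inequality |

#### 1.1.2 The lower bound

We keep the packing idea of the original proof. That proof obtains the factor $1/\alpha$ by defining "good" databases, applying a Chernoff bound, and fixing a good database for each target. We instead generate the samples for all targets from one random set of positions and average over this set, which removes all three steps.

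### 1.2 Related work

The simplest earlier proofs of the upper bound that we know are those of Beimel et al. (2013) and Feldman and Xiao (2015). Beimel et al. (2013, Lemma 3.12 and Sect. 7 of the arXiv version) draw a small random class of hypotheses, using pairwise independence, and choose among them with the exponential mechanism (McSherry and Talwar 2007). They already removed the cryptographic assumption and obtained the sample complexity proved here, so our contribution is the proof and not the bound. A recent account of their method, by Dharangutte and Sanyal (2027, Sect. 2.1), also uses the exponential mechanism followed by a generalization argument.

Feldman and Xiao showed that a suitable random class arises from a communication protocol for equality. We borrow two things from them: the connection to equality, for which random parities are the classical protocol (see Kushilevitz and Nisan 1997), and the use of Markov's inequality to turn a small error probability at each point into a PAC guarantee. Their learner privately searches among the possible messages of the protocol. Ours computes a noisy message directly from the sample.

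The components of our private bit are also known. Randomized response is due to Warner (1965). Noisy one-bit hashes, including parities, underlie frequency estimation in the local model (Bassily and Smith 2015; Bassily et al. 2017; Cormode et al. 2018). Kasiviswanathan et al. (2011) and Beimel et al. (2014) use subsampling to obtain privacy. Making one bit private by first stabilizing it and then adding noise appears in work on private prediction (Dwork and Feldman 2018; Dagan and Feldman 2020). The compact private histograms of Balcer and Vadhan (2018) and Aumüller et al. (2021) address the more general task of estimating every count. The latter also combines hashing with randomized response, and has a similar one-bit privacy calculation.

Packing lower bounds go back to the 2010 conference version of Beimel et al. (2014) and to Hardt and Talwar (2010). Couplings were combined with group privacy by Karwa and Vadhan (2018) and Acharya et al. (2018).

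### 1.3 Organization

Section 2 gives the definitions. Section 3 proves the lower bound. Section 4 constructs the improper learner and concludes with the separation.

## 2 Preliminaries

**Notation** Let $X_d=\{0,1\}^d$ and $[m]=\{1,\dots,m\}$. We write $\mathbf 0$ for the all-zero string and $\mathcal D(x)$ for the mass of $x$ under a distribution $\mathcal D$. Constants in $O_{\alpha,\beta,\epsilon}(\cdot)$ may depend on the subscripts. Throughout, $0<\alpha,\beta<1$ and $\epsilon>0$.

### 2.1 Preliminaries from privacy

A *database* is a sequence of labeled examples from $X_d\times\{0,1\}$. Two databases of equal length are *neighbors* if they disagree in one position.

**Definition 2.1** (Dwork et al. 2006) An algorithm $\mathcal A$ is *$\epsilon$-differentially private* if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]$ for every two neighbors $D,D'$ and every set $E$ of outputs.

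If $D$ and $D'$ disagree in at most $t$ positions, changing them one at a time gives

$$\Pr[\mathcal A(D')\in E]\ge e^{-\epsilon t}\Pr[\mathcal A(D)\in E]. \tag{1}$$

### 2.2 Preliminaries from learning theory

For $j\in X_d$, let $c_j(x)=1$ if $x=j$ and $c_j(x)=0$ otherwise. Let $\mathtt{POINT}_d=\{c_j:j\in X_d\}$. The error of a hypothesis $h:X_d\to\{0,1\}$ is $\operatorname{error}_{\mathcal D}(c_j,h)=\Pr_{x\sim\mathcal D}[h(x)\ne c_j(x)]$.

**Definition 2.2** (Valiant 1984; Kasiviswanathan et al. 2011) An algorithm on databases of length $m$ is an *$(\alpha,\beta,\epsilon)$-private learner* for $\mathtt{POINT}_d$ if it has the following two properties.

- *Privacy.* It is $\epsilon$-differentially private on all databases, including those consistent with no concept.
- *Utility.* For every $j$ and $\mathcal D$, given $m$ independent examples from $\mathcal D$ labeled by $c_j$, it outputs $h$ with $\operatorname{error}_{\mathcal D}(c_j,h)\le\alpha$ with probability at least $1-\beta$.

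The learner is *proper* if its output always lies in $\mathtt{POINT}_d$. It is *efficient* if both it and its hypothesis run in time polynomial in $d$, $1/\alpha$, $1/\epsilon$, and $\log(1/\beta)$.

### 2.3 Concentration bounds

We use one tail bound (Hoeffding 1963). If $V$ is the average of $k$ independent random variables with values in $[-1,1]$ and $t>0$, then each of the events $V\ge\mathbb E[V]+t$ and $V\le\mathbb E[V]-t$ has probability at most $e^{-kt^2/2}$.

## 3 Proper private learning

The hard distributions put a small mass on the target and the rest on $\mathbf 0$. If the positive examples occupy the same positions for every target, then any two samples are close. Privacy then forces the learner to give some probability to each of the many wrong answers.

**Lemma 3.1** *Let $d\ge2$. If a proper $(\alpha,\beta,\epsilon)$-private learner $\mathcal A$ for $\mathtt{POINT}_d$ uses $m$ samples, then*

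$$m\ge\frac{1-\beta}{2\epsilon\alpha}\,\ln\frac{(2^d-2)(1-\beta)}{\beta}.$$

*Proof* Let $I\subseteq[m]$ contain each index independently with probability $p=\min(2\alpha,1)$. For $j\neq\mathbf 0$, let $D_j$ have the entry $(j,1)$ in the positions of $I$ and $(\mathbf 0,0)$ elsewhere. Then $D_j$ is an i.i.d. sample, labeled by $c_j$, from the distribution with mass $p$ on $j$ and $1-p$ on $\mathbf 0$. Every other point function has error at least $p>\alpha$. Hence the event $W_j=\{\mathcal A(D_j)=c_j\}$ has probability at least $1-\beta$, and

$$\mathbb E\big[\,|I|\ \big|\ W_j\big]\le\frac{\mathbb E[|I|]}{\Pr[W_j]}\le\frac{2\alpha m}{1-\beta}.$$

Fix $u\ne\mathbf 0$. The databases $D_u$ and $D_j$ agree outside $I$. Applying (1) for each value of $I$, averaging, and using Jensen's inequality gives

$$\Pr[\mathcal A(D_u)=c_j]\ \ge\ \Pr[W_j]\cdot\mathbb E\big[e^{-\epsilon|I|}\ \big|\ W_j\big]\ \ge\ (1-\beta)\,e^{-2\epsilon\alpha m/(1-\beta)}.$$

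Sum this over the $2^d-2$ points $j\notin\{\mathbf 0,u\}$. The left-hand sides add up to at most $\Pr[\mathcal A(D_u)\ne c_u]\le\beta$, and taking logarithms gives the lemma. □

## 4 Proper vs. improper private learning

In the construction we assume $\epsilon\le1$. For larger $\epsilon$, the learner for $\epsilon=1$ suffices. Set

$$n=\left\lceil\frac{4}{\epsilon\alpha}\right\rceil,\qquad k=\left\lceil128\ln\frac{2}{\alpha\beta}\right\rceil.$$

For $a,x\in X_d$, let $\chi_a(x)=(-1)^{a_1x_1+\dots+a_dx_d}$. For uniformly random $a$,

$$\mathbb E_a[\chi_a(j)\chi_a(x)]=c_j(x). \tag{2}$$

Indeed, the product is 1 if $x=j$. Otherwise, flipping a coordinate of $a$ at which $x$ and $j$ differ reverses its sign.

### 4.1 One private bit

**Algorithm $\mathcal B$** The input is a block of $n$ labeled examples.

1. Independently, choose $a\in X_d$ uniformly, toss a fair coin, and mark each position with probability $\epsilon/2$.
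2. If the coin shows heads and some marked example has label 1, take the first such example $(z,1)$ and set $\sigma=\chi_a(z)$. Otherwise, choose $\sigma\in\{-1,1\}$ uniformly.
3. Output $(a,\sigma)$.

**Claim 4.1** *Algorithm $\mathcal B$ is $\epsilon$-differentially private.*

*Proof* Since $a$ is independent of the input, we may fix it. Let $P$ and $P'$ be the probabilities of a given sign on two neighboring blocks. On tails the sign is uniform, so $P'\ge1/4$. If the two runs use the same random choices, they agree unless the coin shows heads and the changed position is marked. This has probability $\epsilon/4$. Therefore

$$P\le P'+\epsilon/4\le(1+\epsilon)P'\le e^\epsilon P'.\qquad\square$$

**Claim 4.2** *If the block is drawn i.i.d. from $\mathcal D$ and labeled by $c_j$, then for every $x\in X_d$,*

$$\mathbb E[\sigma\chi_a(x)]=\theta\,c_j(x),\qquad\text{where }\ \theta=\tfrac12\Big(1-\big(1-\epsilon\mathcal D(j)/2\big)^n\Big).$$

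*Proof* The first case of Step 2 occurs with probability $\theta$, independently of $a$. In that case $z=j$, so the conditional expectation is $c_j(x)$ by (2). In the other case $\sigma$ is an independent uniform sign, and the conditional expectation is 0. □

### 4.2 Improper private learning of $\mathtt{POINT}_d$ by a vote

**Algorithm $\mathcal L$** The input is a database of $kn$ labeled examples.

1. Split it into $k$ consecutive blocks of length $n$. Run $\mathcal B$ independently on each, obtaining $(a^{(1)},\sigma_1),\dots,(a^{(k)},\sigma_k)$.
2. Output the hypothesis $h$ defined by

$$h(x)=1\quad\Longleftrightarrow\quad V(x):=\frac1k\sum_{i=1}^k\sigma_i\,\chi_{a^{(i)}}(x)\ \ge\ \frac18.$$

**Theorem 4.3** *Algorithm $\mathcal L$ is an efficient $(\alpha,\beta,\epsilon)$-private learner for $\mathtt{POINT}_d$.*

*Proof* *Privacy.* The probability of any list of $k$ pairs is a product with one factor per block. Changing one example affects one factor, by a ratio of at most $e^\epsilon$ (Claim 4.1). The hypothesis is a function of the list.

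*Utility.* Fix $c_j$ and $\mathcal D$. For each $x$, the vote $V(x)$ is an average of $k$ independent signs, whose mean is given by Claim 4.2. If $x\ne j$, the mean is 0. If $x=j$ and $\mathcal D(j)>\alpha/2$, then $n\epsilon\mathcal D(j)/2\ge1$, so the mean is $\theta\ge(1-1/e)/2>1/4$. In both cases the mean is on the correct side of the threshold by at least $1/8$, and Hoeffding's bound gives

$$\Pr[h(x)\ne c_j(x)]\le e^{-k/128}\le\alpha\beta/2.$$

Among the points covered by these two cases, the misclassified ones therefore have expected $\mathcal D$-mass at most $\alpha\beta/2$. By Markov's inequality, their mass is at most $\alpha/2$ with probability at least $1-\beta$. The only point that may be uncovered is $j$, and only when $\mathcal D(j)\le\alpha/2$. So $\operatorname{error}_{\mathcal D}(c_j,h)\le\alpha$ with probability at least $1-\beta$.

*Efficiency.* The learner makes one pass over the sample and computes at most $k$ parities. The hypothesis is stored in $k(d+1)$ bits and is evaluated by computing $k$ parities. Rounding $\epsilon$ down to a power of two, which at most doubles $n$, lets every random choice be made exactly with fair bits. □

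Combining the two bounds, we obtain the separation with explicit constants.

**Theorem 4.4** (Beimel et al. 2014, Theorem 4.9) *Let $d\ge2$, $0<\alpha<1$, $0<\beta\le1/2$, and $\epsilon>0$. Every proper $(\alpha,\beta,\epsilon)$-private learner for $\mathtt{POINT}_d$ uses at least*

$$\frac{\ln(2^d/\beta)}{12\,\epsilon\alpha}=\Omega\!\left(\frac{d+\log(1/\beta)}{\epsilon\alpha}\right)$$

*samples. On the other hand, $\mathtt{POINT}_d$ has an efficient improper $(\alpha,\beta,\epsilon)$-private learner whose sample size is*

$$\left\lceil\frac{4}{\alpha\min(\epsilon,1)}\right\rceil\cdot\left\lceil128\ln\frac2{\alpha\beta}\right\rceil=O_{\alpha,\beta,\epsilon}(1).$$

*Proof* The second part is Theorem 4.3. For the first, $1-\beta\ge1/2$, $2^d-2\ge2^{d-1}$, and $2^d/\beta\ge8$. Hence Lemma 3.1 gives

$$m\ \ge\ \frac1{4\epsilon\alpha}\ln\frac{2^d}{4\beta}\ \ge\ \frac1{12\,\epsilon\alpha}\ln\frac{2^d}{\beta}.\qquad\square$$

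*Remark 4.5* The conditions on $d$ and $\beta$ spell out the range of the asymptotic lower bound. For $d=1$, every labeled example identifies the target, so $\alpha$ plays no role. Lemma 3.1 and Theorem 4.3 themselves hold for every $0<\beta<1$.
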